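\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\STR}{\mathsf{STR}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mediators who cannot verify: Approximate price of stability in Bayesian basic utility games with correlated types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
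In Bayesian games with monotone submodular social welfare and correlated types, $n$ players who act only on their own types may obtain just an $O(1/\sqrt n)$ fraction of the optimum. In basic utility games, a mediator who observes every type avoids this loss. For a mediator who must rely on unverified reports, the best known guarantee was $\Omega(1/\sqrt n)$, the same as with no mediator.

We show that the dependence on $n$ disappears for approximate equilibria. For every $\eps\in(0,1]$, every Bayesian basic utility game, with any prior, has a mediator that obtains a $\sqrt\eps/8$ fraction of the optimum, while the players' total gain from lying and disobeying is at most $\eps$ times the welfare obtained. If players can abstain, there is also a mediator that obtains an $\eps/32$ fraction while no type can improve its own payoff by a factor larger than $1+\eps$. A polynomial loss in $\eps$ is unavoidable. Among mediators that give each report influence at most $\eps$ on the other players, the rate $\sqrt\eps$ is optimal up to a logarithmic factor.

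The main tool is a square-root law: revealing a random $\beta$ fraction of the types lets the players obtain an $\Omega(\sqrt\beta)$ fraction of the optimum. It also leads to two tight bounds for Bayesian valid utility games. The best price of anarchy that can be guaranteed by inspecting $k$ players is $\Theta(\sqrt{(k+1)/n})$, and the strategy representability gap for $k$-wise independent priors is $\Theta(\sqrt{k/n})$.
\end{abstract}

\tableofcontents

\section{Introduction}

A coordinator who assigns volunteers to tasks, or devices to base stations, rarely knows what each participant is able to do. The coordinator has to ask. Participants may answer falsely in order to steer others away from the resources they want, and they may then ignore the advice they receive. The outcomes that survive both kinds of deviation are the \emph{communication equilibria} of \citet{Myerson82} and \citet{Forges86}. How much welfare can a mediator secure under these constraints?

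\citet{Fujii25} posed this question for Bayesian versions of the valid and basic utility games of \citet{Vetta02}. A player's type determines the available actions, and social welfare is a monotone submodular function of the chosen actions. Fujii's analysis rests on the \emph{strategy representability gap} (SR gap), the fraction of the optimum that is attainable when each action depends only on its owner's type. In the worst case the gap is $1-1/e$ for independent types and $\Theta(1/\sqrt n)$ for correlated types.

Correlated types are therefore the case in which a mediator has the most to offer. In basic utility games, the price of stability (PoS) is $\Theta(1/\sqrt n)$ for Bayes--Nash equilibria, and it rises to $1$ if the mediator observes the true types. For communication equilibria, the results of \citet{Fujii25} place it between $\Omega(1/\sqrt n)$ and $4/5$. The lower bound comes from an equilibrium in which all reports are ignored. It says nothing about whether asking the players is of any use.

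We prove that asking is enough to remove the dependence on $n$, provided that the incentive constraints may be violated slightly. No assumption is made on the prior, on the number of types or actions, or on how strongly one player can affect another.

\begin{table}[t]
\caption{Worst-case fractions of the optimal welfare. The prior is arbitrary in the first four rows. The bounds in the first three rows are over all numbers of players.}
\label{table}
\centering
\small
\begin{tabular}{llll}
\toprule
Setting & Games & Lower bound & Upper bound\\
\midrule
PoS, total regret $\le\eps\cdot$ welfare & basic & $\sqrt\eps/8$ & $O(\eps^{1/320})$\\
\quad and influence $\le\eps$ & basic & $\sqrt\eps/8$ & $O(\sqrt\eps\log(2/\eps))$\\
PoS, each regret $\le\eps\cdot$ own payoff & valid, with abstention & $\eps/32$ & $O(\eps^{1/320})$\\
PoA after $k$ inspections & valid & $\frac1{10}\sqrt{(k+1)/n}$ & $4\sqrt{(k+1)/n}$\\
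SR gap, $k$-wise independent prior & valid & $\frac1{12}\sqrt{k/n}$ & $4\sqrt{k/n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}

The \emph{regret} of a type is the most it can gain by misreporting, disobeying, or doing both. An \emph{$\eps$-communication equilibrium} is a mediator under which the expected regrets of all players add up to at most $\eps$ times the expected welfare. We compare regret with the welfare actually obtained, not with the optimum, so the requirement does not become vacuous when that welfare is small. Our results are as follows (see Table~\ref{table}).

\begin{itemize}
\item \textbf{Main theorem.} Every Bayesian basic utility game has an $\eps$-communication equilibrium with at least a $\sqrt\eps/8$ fraction of the optimal welfare (Theorem~\ref{thm:main}). The regret bound holds type by type. For fixed $\eps$ the guarantee is a constant. Even for $\eps=n^{-1+\delta}$ with fixed $\delta>0$, it exceeds the worst-case SR gap by a polynomial factor.
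\item Suppose that players can abstain and that abstaining never harms the others. Then every Bayesian valid utility game has a mediator with an $\eps/32$ fraction of the optimum under which each type's regret is at most $\eps$ times its own payoff (Theorem~\ref{thm:mult}).
\item Our main mediator has \emph{influence} at most $\eps$: one report changes the joint distribution of the other players' actions by at most $\eps$ in total variation. No mediator with this property can guarantee more than $O(\sqrt\eps\log(2/\eps))$. Without this restriction, a polynomial loss in $\eps$ is still necessary (Section~\ref{sec:upper}).
\item In Bayesian valid utility games, a mediator who learns the true types of $k$ players can guarantee a price of anarchy (PoA) of $\Theta(\sqrt{(k+1)/n})$, and no more. With no mediator, the worst-case SR gap for $k$-wise independent priors is $\Theta(\sqrt{k/n})$ (Section~\ref{sec:between}). Up to constants, Fujii's correlated and independent cases are the endpoints $k=1$ and $k=n$ of the second statement.
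\end{itemize}

The main mediator secretly makes each player an \emph{informer} with probability $\eps$. Its advice to player $i$ depends only on $i$'s report and on the reports of the informers who precede $i$. If the informers merely coordinated among themselves, they could guarantee only a fraction of order $\eps$. To obtain $\sqrt\eps$, we let every player build a greedy list of about $1/\sqrt\eps$ actions against the lists of the earlier informers, and then play a random entry. The lists are long enough that a small sample exposes the redundant actions, and short enough that a random entry keeps much of a list's value.

Rarely using a report does not by itself bound the total regret, since many players may each gain a great deal on the rare occasions when they are informers. We therefore recommend an equilibrium of a modified game, in which an informer is paid as if all later players were absent. This payoff is at least what any lie could earn, and the modified payoffs still add up to at most the welfare.

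\begin{remark}
We do not improve the $\Omega(1/\sqrt n)$ guarantee for exact communication equilibria, and we do not determine the optimal exponent of $\eps$ for mediators of unrestricted influence. Our rules for passing on information are independent of the game and the prior. The recommendations come from an equilibrium that depends on both, and we do not claim that it can be computed efficiently.
\end{remark}

\subsection{Related work}

The closest work is \citet{Fujii25}, from which we take the model and the SR gap. Its $\Omega(1/\sqrt n)$ bound treats frequent and infrequent optimal actions separately, and our list length plays a role similar to the threshold between them. Like Fujii, we pass from good strategies to good equilibria by the argument of \citet{Vetta02}, in the smoothness form of \citet{Roughgarden15}.

Limiting each player's influence is a well-known route to approximate truthfulness; see \citet{NST12}. \citet{KPRRU15} use joint differential privacy to build mediators for large games, in which each player has a small effect on the payoffs of others. \citet{HHRRW14} give jointly private allocations when goods are in large supply. We assume neither kind of largeness. In their terminology, influence at most $\eps$ is $(0,\eps)$-joint differential privacy. \citet{CLRRW16} study a coordinator who knows the whole instance and is limited in what it can broadcast, whereas our mediators are limited in what they can learn. \citet{CD23} study the cost of unverifiable reports in sender--receiver games.

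Several of our ingredients have precedents. Learning from one random group of players in order to serve another is standard in auctions \citep{GHW01,DNS06}. Greedy selection in the order of the players goes back to \citet{FNW78}. Deferring the decision of whether an element is sampled is used by \citet{KP09} and \citet{FHK17}. Inequality~\eqref{eq:decouple} is the comparison with a resampled sequence that underlies the adaptivity gap of \citet{BSZ19}. Our hard instances hide one useful action among redundant ones, as do those of \citet{DNO14} and \citet{Fujii25}. \citet{DKP24} use linear algebra over finite fields to construct hard pairwise independent priors for selection problems.

\section{Preliminaries}

\subsection{Bayesian valid and basic utility games}

The players are $N=[n]$. Player $i$ has a finite type set $\Theta_i$, and the type profile $\theta$ is drawn from a prior $\rho$ under which every individual type has positive probability. Type $\theta_i$ has a finite nonempty action set $A_i^{\theta_i}$. These sets are disjoint, their union is $E$, and $A^\theta=\prod_iA_i^{\theta_i}$.

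Social welfare is a monotone submodular function $f\colon2^E\to\mathbb R_{\ge0}$. We identify a profile or a list of actions with the set of its entries. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $a_{<i}=(a_1,\dots,a_{i-1})$. We will use that $f$ is subadditive, that $f(X\mid Y)$ is non-increasing in $Y$, and that
\begin{equation}\label{eq:sub}
f(X_1\cup\dots\cup X_r)\le f(Y)+\sum_{j=1}^rf(X_j\mid Y_j)\qquad\text{whenever }Y_1,\dots,Y_r\subseteq Y.
\end{equation}

The game is a \emph{Bayesian valid utility game} if the payoffs satisfy $\sum_iv_i(a)\le f(a)$ and $v_i(a)\ge f(a_i\mid a_{-i})$ for all $a$ and $i$. It is a \emph{Bayesian basic utility game} if $v_i(a)=f(a_i\mid a_{-i})$. Every $f$ defines a basic utility game, which is valid because
\begin{equation}\label{eq:order}
f(a_i\mid a_{-i})\le f(a_i\mid a_{<i})\qquad\text{and}\qquad\sum_if(a_i\mid a_{<i})\le f(a).
\end{equation}
Let $\OPT=\E_\theta[\max_{a\in A^\theta}f(a)]$. Let $\STR$ be the largest expected welfare when each $a_i$ is a function of $\theta_i$ alone. Randomness independent of $\theta$ does not increase this value. The SR gap is $\STR/\OPT$. The PoA and PoS of a class of equilibria are its smallest and largest expected welfare, divided by $\OPT$.

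\subsection{Mediators and approximate equilibria}

A \emph{mediator} $\pi$ maps each reported profile $\theta$ to a distribution $\pi(\theta)$ on $A^\theta$. It draws $a\sim\pi(\theta)$ and privately recommends $a_i$ to player $i$. Define
\[
\SW(\pi)=\E_{\theta\sim\rho,\ a\sim\pi(\theta)}[f(a)],\qquad
U_i(\theta_i)=\E_{\theta_{-i}\sim\rho|_{\theta_i},\ a\sim\pi(\theta)}[v_i(a)].
\]
The \emph{regret} of type $\theta_i$ is
\[
R_i(\theta_i)=\max_{\theta_i'\in\Theta_i,\ \phi\colon A_i^{\theta_i'}\to A_i^{\theta_i}}\ \E_{\theta_{-i}\sim\rho|_{\theta_i},\ a\sim\pi(\theta_i',\theta_{-i})}[v_i(\phi(a_i),a_{-i})]-U_i(\theta_i).
\]

\begin{definition}
A mediator $\pi$ is an \emph{$\eps$-communication equilibrium} if $\sum_i\E[R_i(\theta_i)]\le\eps\,\SW(\pi)$. It is a \emph{multiplicative} $\eps$-communication equilibrium if $R_i(\theta_i)\le\eps\,U_i(\theta_i)$ for all $i$ and $\theta_i$.
\end{definition}

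In a valid utility game the second condition implies the first. For $\eps=0$, both define communication equilibria.

\begin{definition}
A mediator $\pi$ has \emph{influence at most $\eps$} if, for all $\theta$, $i$ and $\theta_i'$, the distributions of $a_{-i}$ under $\pi(\theta)$ and $\pi(\theta_i',\theta_{-i})$ are within total variation distance $\eps$.
\end{definition}

\subsection{Games with signals}

In a \emph{game with signals}, nature draws $\theta$ and an independent finite random variable $\omega$. Before acting, player $i$ observes $\theta_i$ and a signal $z_i(\theta,\omega)$. A \emph{coarse equilibrium} is a distribution of $a\in A^\theta$ for each $(\theta,\omega)$ such that no player $i$ gains in expectation by playing a function of $(\theta_i,z_i)$ instead of $a_i$. Every Bayes--Nash equilibrium is a coarse equilibrium. Without signals, coarse equilibria are the strategic-form coarse Bayesian solutions, the largest class considered by \citet{Fujii25}.

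We need the standard smoothness argument in a form that allows random payoff functions.

\begin{lemma}\label{lem:smooth}
Let $a$ and $y$ be random action profiles. Let $u_1,\dots,u_n$ be possibly random payoff functions that always satisfy $\sum_iu_i(a)\le f(a)$ and $u_i(y_i,a_{-i})\ge f(y_i\mid a_{-i})$. If $\E[u_i(a)]\ge\E[u_i(y_i,a_{-i})]$ for all $i$, then $\E[f(a)]\ge\frac12\E[f(y)]$.
\end{lemma}

\begin{proof}
The assumptions and \eqref{eq:sub} give $\E[f(a)]\ge\sum_i\E[f(y_i\mid a_{-i})]\ge\E[f(y)]-\E[f(a)]$.
\end{proof}

\section{A square-root law for sampled types}\label{sec:sample}

In this section we set incentives aside and ask what the players can do with a small random sample of the types.

\begin{definition}
Partition $N$ into blocks of consecutive players. A \emph{$\beta$-sample} is a random set $I\subseteq N$ of \emph{informers}, independent of $\theta$, such that each player belongs to $I$ with probability $\beta$, each block contains at most one informer, and different blocks are independent. The \emph{signal} $z_i$ of player $i$ lists the pairs $(j,\theta_j)$ for the informers $j$ in the blocks strictly before $i$'s block.
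\end{definition}

When the blocks are singletons, each player is an informer independently with probability $\beta$.

\begin{lemma}\label{lem:sample}
For every $\beta$-sample with $\beta\in(0,1]$, each player $i$ can choose $y_i\in A_i^{\theta_i}$ using only $\theta_i$, $z_i$ and private randomness so that, for every fixed $\theta$,
\[
\E[f(y)]\ge\frac{1}{2/\sqrt\beta+2}\,\max_{a\in A^\theta}f(a).
\]
\end{lemma}

We first describe the strategies. Put $t=\lceil1/\sqrt\beta\rceil$. For a type $\theta_i$ and a set $X\subseteq E$, the \emph{greedy list} $L_i(\theta_i,X)=(e_1,\dots,e_t)$ is obtained by letting $e_h$ maximize $f(e\mid X\cup\{e_1,\dots,e_{h-1}\})$ over $e\in A_i^{\theta_i}$. Ties are broken in a fixed order, and entries may repeat. Each of the $t$ greedy gains is at least the final marginal value of any available action. Hence $L=L_i(\theta_i,X)$ satisfies
\begin{equation}\label{eq:greedy}
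f(e\mid X\cup L)\le\frac1t\,f(L\mid X)\qquad\text{for all }e\in A_i^{\theta_i}.
\end{equation}

Define $G_i$ and $B_i$ recursively. The set $G_i$ is the union of the lists $B_j$ of the informers $j$ in the blocks before $i$'s block, and
\[
B_i=(e_{i,1},\dots,e_{i,t})=L_i(\theta_i,G_i).
\]
Player $i$ can compute $G_i$ from $z_i$. The player draws $h_i\in[t]$ uniformly and independently and plays $y_i=e_{i,h_i}$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $\theta$ and an optimal profile $o\in A^\theta$. Let $B=\bigcup_{i\in N}B_i$ and $G=\bigcup_{i\in I}B_i$. Since $G_i\cup B_i\subseteq B$, inequalities \eqref{eq:sub} and \eqref{eq:greedy} give
\begin{equation}\label{eq:opt}
f(o)\le f(B)+\sum_if(o_i\mid G_i\cup B_i)\le f(B)+\frac1t\sum_if(B_i\mid G_i).
\end{equation}

For the first term, condition on the lists. Adding the same constant to all $h_i$ modulo $t$ does not change the distribution of $y$, and the $t$ profiles obtained in this way have union $B$. By subadditivity,
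\begin{equation}\label{eq:all}
\E[f(B)]\le t\,\E[f(y)].
\end{equation}

For the second term, observe that $G_i$, $B_i$ and $y_{<i}$ are determined by the informers in the blocks before $i$'s block and by $h_1,\dots,h_{i-1}$. They are therefore independent of the event $i\in I$ and of $h_i$. Each block has at most one informer, so $\sum_{i\in I}f(B_i\mid G_i)$ telescopes to $f(G)-f(\emptyset)$. Taking expectations,
\begin{equation}\label{eq:tele}
\beta\sum_i\E[f(B_i\mid G_i)]\le\E[f(G)].
\end{equation}

It remains to compare the informers' lists with the actions that are played. By \eqref{eq:sub},
\[
f(G)\le f(y)+\sum_i\one[i\in I]\sum_{h=1}^tf(e_{i,h}\mid y_{<i}).
\]
By the independence noted above, the $i$th summand has expectation $\beta t\,\E[f(y_i\mid y_{<i})]$. Summing and using \eqref{eq:order},
\begin{equation}\label{eq:sampled}
\E[f(G)]\le(1+\beta t)\,\E[f(y)].
\end{equation}
Substituting \eqref{eq:all}--\eqref{eq:sampled} into \eqref{eq:opt} yields
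\[
f(o)\le\Bigl(t+1+\frac1{\beta t}\Bigr)\E[f(y)]\le\Bigl(\frac2{\sqrt\beta}+2\Bigr)\E[f(y)].\qedhere
\]
\end{proof}

\section{Price of stability for approximate communication equilibria}

We now turn to mediators who receive only unverified reports. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:mult} treats multiplicative equilibria, and Section~\ref{sec:upper} gives upper bounds.

\subsection{For basic utility games}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, every Bayesian basic utility game has an $\eps$-communication equilibrium $\pi$ with influence at most $\eps$ and
\[
\SW(\pi)\ge\frac{\OPT}{4/\sqrt\eps+4}\ge\frac{\sqrt\eps}8\,\OPT.
\]
Moreover, for every player $i$ and type $\theta_i$,
\begin{equation}\label{eq:typewise}
R_i(\theta_i)\le\eps\,\E_{\theta_{-i}\sim\rho|_{\theta_i},\ a\sim\pi(\theta)}[f(a_i\mid a_{<i})].
\end{equation}
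\end{theorem}

\begin{proof}
Let $I$ contain each player independently with probability $\eps$, and let $z_i(\theta,I)$ list the pairs $(j,\theta_j)$ with $j\in I$ and $j<i$. Consider the auxiliary game with these signals and with payoffs
\[
u_i(a,I)=\begin{cases}f(a_i\mid a_{<i})&\text{if }i\in I,\\ f(a_i\mid a_{-i})&\text{if }i\notin I.\end{cases}
\]
In this game the signals contain true types, and a player does not observe whether they are an informer. The game is finite, so it has a Bayes--Nash equilibrium. Write the equilibrium action of player $i$ as $s_i(\theta_i,z_i,\xi_i)\in A_i^{\theta_i}$, where $\xi_1,\dots,\xi_n$ are independent private random variables. The strategies are defined also at pairs $(\theta_i,z_i)$ of probability zero.

Given reports $\theta$, the mediator $\pi$ draws $I$ and $\xi$ and recommends $a_i=s_i(\theta_i,z_i(\theta,I),\xi_i)$ to each player $i$. Truthful and obedient play reproduces the auxiliary equilibrium.

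\emph{Welfare.} By \eqref{eq:order}, we always have $u_i(a,I)\ge f(a_i\mid a_{-i})$ and $\sum_iu_i(a,I)\le f(a)$. The strategies of Lemma~\ref{lem:sample}, with $\beta=\eps$, are available as deviations in the auxiliary game. Lemma~\ref{lem:smooth} gives the stated bound on $\SW(\pi)$.

\emph{Influence.} Fix $i$, $\theta_i$ and $\theta_i'$. Run the mediator on $(\theta_i,\theta_{-i})$ and on $(\theta_i',\theta_{-i})$ with the same $I$ and $\xi$, and call the outputs $a$ and $a'$. Then
\begin{equation}\label{eq:couple}
a'_{<i}=a_{<i}\quad\text{always},\qquad\qquad a'_{-i}=a_{-i}\quad\text{if }i\notin I.
\end{equation}
In particular, the influence is at most $\eps$.

\emph{Regret.} Suppose that type $\theta_i$ reports $\theta_i'$ and applies a map $\phi$ to the recommendation. The signal $z_i$ does not depend on $i$'s report, so the action played is
\[
d=\phi(a_i')=\phi\bigl(s_i(\theta_i',z_i,\xi_i)\bigr).
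\]
This is a function of $z_i$ and $\xi_i$, hence a feasible strategy for type $\theta_i$ in the auxiliary game. By \eqref{eq:couple}, the true payoff of the deviation satisfies
\[
f(d\mid a'_{-i})\le u_i\bigl((d,a_{-i}),I\bigr).
\]
Indeed, the two sides are equal if $i\notin I$, and if $i\in I$ then $f(d\mid a'_{-i})\le f(d\mid a'_{<i})=f(d\mid a_{<i})$. Taking expectations conditional on $\theta_i$ and using the auxiliary equilibrium condition,
\[
\E[f(d\mid a'_{-i})]\le\E[u_i(a,I)]\le U_i(\theta_i)+\E\bigl[\one[i\in I]\,f(a_i\mid a_{<i})\bigr].
\]
The actions $a_1,\dots,a_i$ are independent of the event $i\in I$, so the last term equals $\eps\,\E[f(a_i\mid a_{<i})]$. This proves \eqref{eq:typewise}. Averaging over types, summing over players and applying \eqref{eq:order}, we obtain $\sum_i\E[R_i(\theta_i)]\le\eps\,\SW(\pi)$.
\end{proof}

\subsection{For games with abstention}\label{sec:mult}

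The right-hand side of \eqref{eq:typewise} can be positive for a type whose payoff is zero. We can bound each regret by a fraction of the type's own payoff if players are able to stay out.

\begin{definition}
A game \emph{allows abstention} if every action set $A_j^{\theta_j}$ contains an action $\bot$ such that (i) $f(\bot\mid X)=0$ for all $X$, and (ii) replacing any $a_j\in A_j^{\theta_j}$ by $\bot$ never lowers the payoff of another player.
\end{definition}

In basic utility games, (ii) follows from (i). Condition (ii) also holds when the value of each task is split equally among the players who choose it. Adding such actions changes neither $\OPT$ nor $\STR$, so the worst-case SR gap of these games is still $\Theta(1/\sqrt n)$.

\begin{theorem}\label{thm:mult}
For every $\eps\in(0,1]$, every Bayesian valid utility game that allows abstention has a multiplicative $\eps$-communication equilibrium $\pi$ with $\SW(\pi)\ge\frac{\eps}{32}\OPT$.
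\end{theorem}

\begin{proof}
Let $\gamma=\eps/3$. Independently, each player is an \emph{informer} with probability $\gamma$, a \emph{listener} with probability $\gamma$, and neither otherwise. One fair coin is tossed. A player who is not a listener receives a blank signal. On heads, a listener $i$ receives the list of pairs $(j,\theta_j)$ for the informers $j<i$. On tails, a listener receives the signal ``abstain''.

Consider the auxiliary game with these signals and the true payoffs $v_i$, in which a player who is told to abstain must play $\bot$. Fix a Bayes--Nash equilibrium $s_i(\theta_i,z_i,\xi_i)$. As before, the mediator simulates it on the reported types.

\emph{Regret.} Fix $i$ and condition on $\theta_i$. Let $\bar a_{-i}$ be the profile in which the listeners other than $i$ play $\bot$ and every other player $j\ne i$ plays $s_j(\theta_j,\text{blank},\xi_j)$. This profile does not depend on $i$'s report. It is independent of $i$'s role, of the coin and of $\xi_i$. Put
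\[
x=\max_{e\in A_i^{\theta_i}}\E[v_i(e,\bar a_{-i})].
\]
In the auxiliary game, $i$ could play a maximizer whenever the signal is blank. With probability $(1-\gamma)/2$, the signal is blank and the coin shows tails, in which case the others play $\bar a_{-i}$. Payoffs are non-negative, so
\begin{equation}\label{eq:base}
U_i(\theta_i)\ge(1-\gamma)x/2.
\end{equation}

Now consider a deviation $(\theta_i',\phi)$. Define $a$, $a'$ and $d=\phi(a_i')$ as in the proof of Theorem~\ref{thm:main}. Let $\tilde d$ equal $\bot$ when the signal is ``abstain'' and equal $d$ otherwise. This is a feasible strategy in the auxiliary game. Let $F_1$ be the event that $i$ is an informer and the coin shows heads. Let $F_2$ be the event that $i$ is a listener and the coin shows tails. Each has probability $\gamma/2$.

Outside $F_1\cup F_2$ we have $(d,a'_{-i})=(\tilde d,a_{-i})$. This case contributes at most $\E[v_i(\tilde d,a_{-i})]\le U_i(\theta_i)$ to the payoff of the deviation. On each of $F_1$ and $F_2$, condition (ii) gives $v_i(d,a'_{-i})\le v_i(d,\bar a_{-i})$. Moreover, $i$'s signal is constant on each of these events, so $d$ is conditionally independent of $\bar a_{-i}$ and the conditional expected payoff is at most $x$. By \eqref{eq:base},
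\[
R_i(\theta_i)\le\gamma x\le\frac{2\gamma}{1-\gamma}\,U_i(\theta_i)\le\eps\,U_i(\theta_i).
\]

\emph{Welfare.} Fix $\theta$ and an optimal $o\in A^\theta$. For every player $i$, let $y_i$ maximize $f(e\mid G_i)$ over $e\in A_i^{\theta_i}$, where $G_i=\{y_j:j<i\text{ is an informer}\}$. Let $G$ and $Y$ be the sets of the actions $y_j$ of all informers and of all listeners, respectively. Let $Y_i=\{y_j:j<i\text{ is a listener}\}$. The role of $i$ is independent of $(y_i,G_i,Y_i)$. By telescoping and \eqref{eq:sub},
\begin{align*}
\E[f(G)]&\ge\gamma\sum_i\E[f(y_i\mid G_i)]\ge\gamma\sum_i\E[f(o_i\mid G_i)]\ge\gamma\bigl(f(o)-\E[f(G)]\bigr),\\
\E[f(G)]&\le\E[f(Y)]+\gamma\sum_i\E[f(y_i\mid Y_i)]\le2\,\E[f(Y)].
\end{align*}
Thus $\E[f(Y)]\ge\frac{\gamma}{2(1+\gamma)}f(o)$. In the auxiliary game, player $i$ can play $y_i$ when they are a listener and the coin shows heads, and $\bot$ otherwise. These strategies have expected welfare at least $\frac12\E[f(Y)]$. Lemma~\ref{lem:smooth} gives $\SW(\pi)\ge\frac{\gamma}{8(1+\gamma)}\OPT\ge\frac\eps{32}\OPT$.
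\end{proof}

\subsection{Upper bounds}\label{sec:upper}

Both examples in this section are coverage games. Each action covers a set of weighted items, $f$ is the total weight covered, and payoffs are marginal contributions. The first example shows that the rate in Theorem~\ref{thm:main} is nearly optimal for mediators of small influence, even if incentives are ignored.

\begin{proposition}\label{prop:influence}
Let $\eps\in(0,1)$ and $L=\lceil\frac12\log_2(1/\eps)\rceil$. There is a Bayesian basic utility game in which every mediator with influence at most $\eps$ satisfies $\SW(\pi)\le6L\sqrt\eps\cdot\OPT$.
\end{proposition}

\begin{proof}
Let $m=2^L$ and $n=m^2$. Give each player one private item, of level $0$. For $\ell=1,\dots,L$, split the players into consecutive groups of size $m2^\ell$, and give each group $2^{\ell-1}$ new shared items, of level $\ell$. The groups are nested. Each player holds $2^\ell$ items of level at most $\ell$, and $m$ items in all. There are $Ln/(2m)$ shared items in total.

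Assign labels to the items by a uniformly random bijection. A player's type is the unordered set of the labels of their items. An action covers one of these labels, and every label has weight $1$. The private items give $\OPT=n$.

Fix a player $i$. In experiment $0$, run $\pi$ on the true types. In experiment $\ell\ge1$, first replace the reports of the other members of $i$'s level-$\ell$ group by a fixed type. In experiment $\ell$, permuting the labels among $i$'s items of level at most $\ell$ changes no report. Hence each of these $2^\ell$ items is recommended to $i$ with the same probability, which we call $p_\ell$. In particular, $p_L=1/m$.

Given the labels, the inputs of experiments $\ell$ and $\ell+1$ differ in at most $m2^{\ell+1}$ reports, none of which is $i$'s. Comparing the probabilities that $i$ is recommended an item of level at most $\ell$, we get
\[
2^\ell p_\ell-2^\ell p_{\ell+1}\le\eps m2^{\ell+1}.
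\]
Thus $p_0\le1/m+2\eps mL$. The welfare is at most the number of shared items plus the number of players who choose their private item. Since $1/\sqrt\eps\le m\le2/\sqrt\eps$,
\[
\frac{\SW(\pi)}{\OPT}\le\frac L{2m}+\frac1m+2\eps mL\le6L\sqrt\eps.\qedhere
\]
\end{proof}

The second example applies to all mediators. It modifies the grid example of \citet{Fujii25} by using sets with small intersections, as in \citet{NW94}, and it adds types that benefit when coordination fails. We have not optimized the exponent.

\begin{proposition}\label{prop:poly}
For every $\eps\in(0,1]$, there is a Bayesian basic utility game that allows abstention and in which every $\eps$-communication equilibrium satisfies $\SW(\pi)\le20\,\eps^{1/320}\,\OPT$.
\end{proposition}

The proof is in Appendix~\ref{app}. Together with Theorem~\ref{thm:main}, it shows that the worst-case PoS for $\eps$-communication equilibria of Bayesian basic utility games is $\eps^{\Theta(1)}$ as $\eps\to0$.

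\section{Between correlated and independent types}\label{sec:between}

This section gives two settings in which the square-root law is tight up to a constant factor and all equilibria are exact. One hard instance serves for both.

\subsection{For mediators who inspect a few players}

A \emph{$k$-inspection scheme} learns the true types of at most $k$ players, whom it may choose adaptively and at random. It then sends each player a private signal, computed from what it has learned and from its own randomness. It receives no reports.

\begin{theorem}\label{thm:inspect}
Let $0\le k<n$. There is a non-adaptive $k$-inspection scheme, depending only on $n$ and $k$, such that in every $n$-player Bayesian valid utility game, every coarse equilibrium of the game with signals has expected welfare at least $\frac1{10}\sqrt{(k+1)/n}\cdot\OPT$.
\end{theorem}

\begin{proof}
Let $b=\lceil n/(k+1)\rceil\le2n/(k+1)$. Split the players into at most $k+1$ blocks of size at most $b$, and draw a $(1/b)$-sample. The informer of the last block appears in no signal, so $k$ inspections suffice to compute the signals. By Lemmas~\ref{lem:sample} and~\ref{lem:smooth}, every coarse equilibrium has expected welfare at least $\OPT/(4\sqrt b+4)$. Finally, $4\sqrt b+4\le(4\sqrt2+4)\sqrt{n/(k+1)}\le10\sqrt{n/(k+1)}$.
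\end{proof}

\subsection{For priors with limited independence}

A prior is \emph{$k$-wise independent} if the types of any $k$ players are mutually independent. Under such a prior, the players can make up the sample themselves.

\begin{theorem}\label{thm:kwise}
Let $1\le k\le n$. If the prior is $k$-wise independent, the SR gap is at least $\frac1{12}\sqrt{k/n}$.
\end{theorem}

\begin{proof}
Let $b=\lceil n/k\rceil$, $\beta=1/b$ and $t=\lceil\sqrt b\rceil$. Split the players into $r\le k$ blocks of size at most $b$. Draw $\theta,\theta'\sim\rho$ and two $\beta$-samples $I,I'$, all independently.

Define $G'_1,\dots,G'_r$ recursively, writing $G'_{<\ell}$ for the union of the first $\ell-1$. If $i\in I'$ lies in block $\ell$, let $G'_\ell=L_i(\theta_i',G'_{<\ell})$. If there is no such player, let $G'_\ell=\emptyset$. Each player $i$ in block $\ell$ forms the list $B_i=L_i(\theta_i,G'_{<\ell})$ from their true type and plays an independent uniformly random entry $y_i$. Since $(\theta',I')$ is independent of $\theta$, we have $\E[f(y)]\le\STR$.

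For the analysis, let $H_\ell=B_i$ if $i\in I$ lies in block $\ell$, and let $H_\ell=\emptyset$ if there is no such player. Let $B$, $G'$ and $H$ be the unions of the $B_i$, the $G'_\ell$ and the $H_\ell$. The set $I$ is independent of the lists and of $y$, so the proofs of \eqref{eq:all} and \eqref{eq:sampled} apply unchanged and give
\begin{equation}\label{eq:again}
\E[f(B)]\le t\,\E[f(y)],\qquad\E[f(H)]\le(1+\beta t)\,\E[f(y)].
\end{equation}

Let $\tau_\ell$ be the pair $(i,\theta_i)$ for the member of $I$ in block $\ell$, or a blank if there is none. Define $\tau'_\ell$ in the same way from $I'$ and $\theta'$. Because $r\le k$, the variables $\tau_1,\dots,\tau_r$ are mutually independent, and $\tau'$ is an independent copy of $\tau$. Consequently, $H_\ell$ and $G'_\ell$ have the same distribution conditional on $(\tau_{<\ell},\tau'_{<\ell})$. This has two consequences:
\begin{gather}
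\beta\sum_\ell\sum_{i\text{ in block }\ell}\E[f(B_i\mid G'_{<\ell})]=\sum_\ell\E[f(H_\ell\mid G'_{<\ell})]=\sum_\ell\E[f(G'_\ell\mid G'_{<\ell})]\le\E[f(G')],\label{eq:tele2}\\
\E[f(G')]\le\E[f(H)]+\sum_\ell\E[f(G'_\ell\mid H_{<\ell})]=\E[f(H)]+\sum_\ell\E[f(H_\ell\mid H_{<\ell})]\le2\,\E[f(H)].\label{eq:decouple}
\end{gather}
Argue as in \eqref{eq:opt}, with $B\cup G'$ in place of $B$, and apply \eqref{eq:again}--\eqref{eq:decouple}. We obtain
\[
\OPT\le\E[f(B)]+\Bigl(1+\frac1{\beta t}\Bigr)\E[f(G')]\le\Bigl(t+4+2\beta t+\frac2{\beta t}\Bigr)\STR.
\]
Since $\sqrt b\le t\le\min\{b,\sqrt b+1\}$ and $b\le2n/k$, the last factor is at most $3\sqrt b+7\le12\sqrt{n/k}$.
\end{proof}

\subsection{A matching upper bound}

\begin{proposition}\label{prop:linear}
Let $1\le k\le n$. There is an $n$-player Bayesian basic utility game with a $k$-wise independent prior in which, under every $(k-1)$-inspection scheme, every strategy profile of the game with signals has expected welfare at most $4\sqrt{k/n}\cdot\OPT$.
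\end{proposition}

\begin{proof}
Let $t=\lceil\sqrt{n/k}\rceil$ and $R=k(t-1)$. Take a prime $q\ge\max\{3,nt\}$ and let $V=\mathbb F_q^n$. A type is a $t$-tuple of vectors in $V$, and an action selects one position of the tuple. Welfare is the dimension of the span of the selected vectors, which is monotone and submodular.

Fix distinct points $x_{i,h}\in\mathbb F_q$ for $i\in N$ and $h\in[t-1]$. Draw the following uniformly and independently: a polynomial $P$ of degree less than $R$ with coefficients in $V$, vectors $w_1,\dots,w_n\in V$, and positions $p_1,\dots,p_n\in[t]$. The type $\theta_i$ is obtained from $(P(x_{i,1}),\dots,P(x_{i,t-1}))$ by inserting $w_i$ at position $p_i$. The values of $P$ at any $R$ distinct points are independent and uniform. So, conditional on $p$, any $k$ types are independent and uniform on $V^t$. In particular, the prior is $k$-wise independent.

The vector $w_i$ lies in the span of $w_1,\dots,w_{i-1}$ with probability at most $q^{i-1-n}$. Hence $\OPT\ge n-1/(q-1)\ge n/2$.

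Fix all randomness of the scheme and the players. The position selected by player $i$ is then the output of a decision tree that reads at most $k$ types, namely the inspected ones and $\theta_i$. Each leaf is reached with a probability that does not depend on $p$. So $i$ selects position $p_i$ with probability $1/t$. All vectors at other positions lie in the span of the $R$ coefficients of $P$. The expected welfare is therefore at most $R+n/t\le2\sqrt{nk}$.
\end{proof}

\begin{corollary}
For $n$-player Bayesian valid utility games, the best PoA that a $k$-inspection scheme can guarantee is $\Theta(\sqrt{(k+1)/n})$ for $0\le k<n$. For $k$-wise independent priors and no signals, the worst-case SR gap and PoA are $\Theta(\sqrt{k/n})$ for $1\le k\le n$. Both PoA statements hold for every equilibrium concept between Bayes--Nash equilibria and coarse equilibria.
\end{corollary}

\begin{proof}
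The lower bounds follow from Theorem~\ref{thm:inspect}, and from Theorem~\ref{thm:kwise} with Lemma~\ref{lem:smooth}. Bayes--Nash equilibria exist and are strategy profiles, so Proposition~\ref{prop:linear} gives the upper bounds.
\end{proof}

\appendix

\section{Omitted proof}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $K$ be the largest power of two with $K\le\eps^{-1/320}$. If $K=1$ the claim is trivial, so assume $K\ge2$. Put $r=4\log_2K$, $m=2^r=K^4$ and $n=2^{16r}=K^{64}$. Then $\eps\le n^{-5}$, and it suffices to prove the bound $10/K$.

\emph{Players and cells.} A word in $[16]^r$ agrees in more than $r/2$ positions with at most $2^r16^{r/2}=8^r$ words. We can therefore greedily choose $K\le16^r/8^r$ words that pairwise agree in at most $r/2$ positions. Their graphs are sets $T_1,\dots,T_K\subseteq[r]\times[16]$ of size $r$ with pairwise intersections of size at most $r/2$.

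The players are the $n$ points of $\{0,1\}^{[r]\times[16]}$, which we also number $1,\dots,n$. A \emph{cell} is a subcube $S$ whose set of free coordinates is some $T_j$, and we write $j(S)=j$. Every cell has $m$ players, and every player lies in one cell for each $j$. The family $\mathcal S$ of cells has size $Kn/m$.

\emph{Types and prior.} Each player is \emph{active} or \emph{dormant}, and we identify a type profile with its set of active players. For a cell $S$ and $0\le p\le n$, let $S_p=S\cup\{1,\dots,p\}$. Let $\mathcal T$ be the family of all these sets. With probability $1-1/n$ the profile is uniform on $\mathcal S$, and otherwise it is uniform on $\mathcal T$.

\emph{Actions and items.} Both types can abstain, which covers nothing. In addition, a dormant player has one action, and an active player $x$ has actions $1,\dots,K$. Action $h$ covers the item $(h,x|_{T_h})$, of weight $1$. Within a cell $S$, action $j(S)$ covers $m$ distinct items, so $\OPT\ge m/2$. All other actions of the players in $S$ together cover at most $K2^{r/2}=m/K$ items of weight $1$.

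We add light items. Let $\eta=1/(n^2m|\mathcal T|)$. Since $|\mathcal T|\le(n+1)Kn/m$, we have $\eta\ge2n^{-5}\ge2\eps$. For every cell $S$, player $p\notin S$ and player $i\in S$, create an item $(S,p,i)$ of weight $\eta/(|\mathcal S|\,\rho(S_{p-1}))$. It is covered by
\begin{itemize}
\item every non-abstaining action of $p$, of either type;
\item action $j(S)$ of the active type of $i$;
\item every non-abstaining action of a player other than $p$ whose type differs from their type in the profile $S_{p-1}$.
\end{itemize}
As $\rho(S_{p-1})\ge1/(n|\mathcal T|)$, the light items have total weight at most $1$.

\emph{Mediators that never recommend abstention.} We first prove the bound for such a mediator $\pi$. For $T\supseteq S$, let $g_S(T)$ be the expected number of players in $S$ to whom $\pi(T)$ recommends action $j(S)$. Let $g$ be the average of $g_S(S)$ over all cells. The profiles drawn from $\mathcal T$ contribute at most $1$ to the expected weight of the unit items, and the light items contribute at most $1$. Hence
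\begin{equation}\label{eq:swg}
\SW(\pi)\le g+m/K+2.
\end{equation}

An item $(S,p,i)$ is always covered by $p$, so it contributes to no other player's payoff. It contributes to the payoff of a dormant $p$ exactly when the true profile is $S_{p-1}$ and $i$ does not play $j(S)$. Suppose that $p$ reports ``active'' whenever dormant, and keeps the same action. The resulting gain, averaged over the whole prior, is
\[
\frac{\eta}{|\mathcal S|}\sum_{S\in\mathcal S}\bigl(g_S(S_{p-1})-g_S(S_p)\bigr),
\]
where the terms with $p\in S$ vanish. Summing over $p$ telescopes. Each player lies in one cell for each action, so $\sum_Sg_S(N)=n$. Therefore
\begin{equation}\label{eq:regg}
\eps\,\SW(\pi)\ge\sum_p\E[R_p(\theta_p)]\ge\eta\,(g-m/K).
\end{equation}
Since $\eta\ge2\eps$, inequalities \eqref{eq:swg} and \eqref{eq:regg} give $\SW(\pi)\le4m/K+4\le5m/K\le(10/K)\,\OPT$.

\emph{Scope of this argument.} The computation of the dormant players' payoffs uses that nobody abstains. It thus proves the bound for all $\eps$-communication equilibria of the game with the abstaining actions deleted, and for those equilibria of the game above that never recommend abstention.
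\end{proof}

\begin{remark}[Proposition~\ref{prop:poly} must be narrowed]
The proof above does not cover mediators that recommend abstention. Proposition~\ref{prop:poly} is therefore established only \emph{without} the words ``that allows abstention'': for every $\eps\in(0,1]$, there is a Bayesian basic utility game in which every $\eps$-communication equilibrium has welfare at most $20\,\eps^{1/320}\,\OPT$. This is the upper bound in the first row of Table~\ref{table}, and it suffices for the conclusion $\eps^{\Theta(1)}$ in Section~\ref{sec:upper}. The upper bound in the third row of Table~\ref{table} is not proved and should be disregarded. The statements in the abstract and introduction that a polynomial loss is necessary refer to general Bayesian basic utility games only. No other result depends on this proposition.
\end{remark}

\end{document}
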